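# On the choice between conditional and simultaneous auto-regressions for cropped lattice data

Claude

*Autonomous unpublished manuscript*

**Summary.** Conditional (CAR) and simultaneous (SAR) auto-regressive models are often compared by BIC on a map cut from a larger one, with the unobserved neighbours deleted. We show that the deletion favours one family. For any Gaussian field with a bounded and boundedly invertible covariance, and any finite window, the truncated positive definite SAR representation is at least as close to the truth, in Kullback–Leibler divergence, as the truncated CAR representation. For a dependent stationary field with a positive analytic spectral density, observed on growing cubes, the ratio of the divergences tends to a limit between 1/2 and 9/16, and both constants are sharp. In two or more dimensions the advantage is proportional to the size of the boundary and survives estimation. If each pair of opposite lags has its own coefficient, out to a sufficiently large logarithmic radius, BIC selects the SAR family with probability tending to 1, even when the field is a first-order CAR. We find the critical radius for that field and give criteria that are consistent when a correct candidate is available.

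*Keywords*: Conditional auto-regressive model; Edge effect; Information criterion; Model selection; Simultaneous auto-regressive model; Toeplitz matrix

## 1. Introduction

Lattice data seldom cover the whole region over which a process operates. An analyst usually takes a window from a larger map and builds spatial weights from the sites inside it. The errors of a regression are then given a simultaneous auto-regressive (SAR) model (Whittle, 1954) or a conditional auto-regressive (CAR) model (Besag, 1974). Zhu *et al.* (2010) developed a method that selects covariates and neighbourhood orders in either family. They applied both families to a $10\times10$ subset of a mountain pine beetle data set and found that BIC consistently preferred the SAR family. We ask whether such a preference can be produced by cropping alone.

Edge effects are well understood in estimation. Guyon (1982) showed that the resulting bias is not negligible in two or more dimensions, and Dahlhaus and Künsch (1987) reduced it by tapering. Besag and Kooperberg (1995) and Mondal (2018) studied boundary corrections for CAR models. Guinness and Ipsen (2015) computed exact likelihoods for stationary Markov fields and demonstrated by simulation that common approximations distort the estimates.

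Less is known about selection. Csiszár and Talata (2006) and Verzelen (2010) selected neighbourhoods within conditionally specified models. Ver Hoef *et al.* (2018) showed that every positive definite covariance matrix has both a CAR and an SAR representation, so the choice of family might seem to be a matter of parsimony. However, two representations of one field give different models once sites are deleted. We know of no earlier result that orders these models or determines the effect on selection.

We specify the models in Section 2. In Section 3, we prove a finite sample inequality that favours the SAR model in every window. In Section 4, we evaluate the advantage for stationary fields and expand the optimized BIC of each family to the order of the boundary. Corrections are given in Section 5 and examples in Section 6. The results do not conflict with the theory of Zhu *et al.* (2010), which takes the truncated model to be the true law. Proofs are in the appendices.

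## 2. Spatial linear model

### 2.1. Model specification

Consider a zero-mean Gaussian field on a countable set of sites with covariance $B^{-2}$, where $B$ is symmetric with spectrum in $[\lambda_1,\lambda_2]\subset(0,\infty)$. The SAR representation states that $B$ applied to the field is white noise. The CAR representation reads the full conditional distributions from the precision $B^2$.

On a window $D_n$ of $n$ sites we observe
$$y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\Gamma),$$
where $X$ is a non-random $n\times p$ matrix and $\varepsilon$ is the restriction of the field. Listing the observed sites first, write
$$B=\begin{pmatrix}T&H'\\ H&B_{22}\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}G&R'\\ R&*\end{pmatrix}.$$
Deleting the unobserved neighbours from the two representations gives the precision matrices
$$K_{\rm S}=T^2,\qquad K_{\rm C}=T^2+H'H. \tag{1}$$
For a working precision $K$, the log-likelihood $l$ is given, up to a constant, by
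$$2l(\beta,K)=\log|K|-(y-X\beta)'K(y-X\beta).$$

### 2.2. Neighbourhood structure parameterization

On $\mathbb Z^d$ we identify a real even function $f(\omega)=\sum_hf_h\exp(\mathrm ih'\omega)$ with the matrix $[f_{x-z}]$. Its blocks corresponding to $T$ and $H$ are denoted by $T(f)$ and $H(f)$. Integrals are averages over $[-\pi,\pi]$ in each variable, and $\|f\|^2=\int f^2$. For a stationary field, $B$ corresponds to a positive function $b$. We put $k=b^2$, so that $\Gamma=T(1/k)$.

Let $\mathcal N_1,\dots,\mathcal N_q$ be disjoint symmetric classes of non-zero lags. Zhu *et al.* (2010) grouped lags by distance and allowed the groups to be split by direction. Let $w_j=\sum_{h\in\mathcal N_j}\exp(\mathrm ih'\omega)$ and $W_j=T(w_j)$, and let $\mathcal A$ be the span of $1,w_1,\dots,w_q$. The candidate precisions are
$$\begin{aligned}
\text{CAR:}\quad&\sigma^{-2}\Big(I-\sum\theta_jW_j\Big)=T(a),&&a\in\mathcal A,\ T(a)\text{ positive definite},\\
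\text{SAR:}\quad&\sigma^{-2}\Big(I-\sum\theta_jW_j\Big)^2=T(u)^2,&&u\in\mathcal A,\ u_0>0,\ T(u)\text{ non-singular}.
\end{aligned}$$
No other restriction is placed on the fitted parameters.

## 3. Model selection

### 3.1. Comparison at the true coefficients

Twice the Kullback–Leibler divergence from the true law to the law with precision $K$ is
$$\mathcal D(K)=\operatorname{tr}(K\Gamma)-n-\log|K\Gamma|.$$
Let $\Delta_n=\mathcal D(K_{\rm C})-\mathcal D(K_{\rm S})$. We write $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$ for the Frobenius, trace and operator norms.

**Theorem 1.** For every field and window as in Section 2.1, the following statements hold.

(a) We have
$$\Delta_n\ \ge\ \operatorname{tr}\{(GT-I)^2\}\ \ge\ \lambda_2^{-4}\|H'H\|_F^2 .$$
In particular, $\Delta_n>0$ unless the field inside the window is independent of the field outside.

(b) The probability that $l(\beta^0,K_{\rm C})\ge l(\beta^0,K_{\rm S})$ is at most $\exp\{-(\lambda_1/\lambda_2)^4\Delta_n/4\}$.

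Theorem 1 requires no stationarity, sparsity or sign pattern. Positive definiteness of $B$ cannot be dropped. With two sites, one of them observed, diagonal entries 1 and off-diagonal entries 4, we obtain $\Delta_1=272/225-\log17<0$.

### 3.2. Comparison of fitted models

Let $\mathrm{BIC}_{\rm C}$ and $\mathrm{BIC}_{\rm S}$ be the infima of
$$-2l(\beta,K)+e\log n \tag{2}$$
over the two families, where $e$ counts the non-zero regression and auto-regressive coefficients. The family with the smaller value is selected.

Each value lies between $-2\sup l$ and $-2\sup l+(p+q)\log n$, and our proofs use only these bounds. The results therefore also cover penalized maximum likelihood estimates tuned by BIC, such as the spatial adaptive lasso of Zhu *et al.* (2010), provided that the unpenalized estimate is among the fits compared.

## 4. Asymptotic properties

### 4.1. Notation and conditions

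Let $m=n^{1/d}\to\infty$ and $s=m^{d-1}$. The Euclidean and $\ell_1$ lengths of a lag are $|h|$ and $|h|_1$. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

(A.1) We have $d\ge2$, and $D_n\subset\mathbb Z^d$ has diameter $O(m)$ and $O(s)$ sites adjacent to its complement.

(A.2) The function $b$, which may depend on $n$, satisfies $b\ge c$ and $|b_h|\le C\exp(-c|h|)$.

(A.3) All candidate lags satisfy $|h|\le r$, and $p+r\le m^{o(1)}$.

Condition (A.2) holds for every fixed field with a positive analytic spectral density. This includes every stationary CAR field of finite order with bounded spectral density. The approximation errors of the two families are
$$\tau_{\rm C}=\min_{a\in\mathcal A}\|a/k-1\|^2,\qquad \tau_{\rm S}=\min_{u\in\mathcal A}\|u/b-1\|^2 .$$

### 4.2. Main results

Let $\omega^{(i,\xi)}$ be $\omega$ with its $i$th coordinate replaced by $\xi$. For $\bullet\in\{\mathrm C,\mathrm S\}$, define
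$$\delta_\bullet=\sum_{i=1}^d\iint\frac{\psi_\bullet\{\log b(\omega)-\log b(\omega^{(i,\xi)})\}}{|\exp(\mathrm i\omega_i)-\exp(\mathrm i\xi)|^2},$$
where the average is over $\omega$ and $\xi$, and
$$\psi_{\rm C}(t)=2\cosh 2t-2-4t^2,\qquad \psi_{\rm S}(t)=\cosh2t+2\cosh t-3-3t^2 .$$

**Theorem 2.** Suppose that $D_n=\{1,\dots,m\}^d$ and that $b$ is fixed, non-constant and satisfies condition (A.2). Then $\mathcal D(K_{\rm C})/s\to\delta_{\rm C}>0$ and $\mathcal D(K_{\rm S})/s\to\delta_{\rm S}$, where
$$\frac12<\frac{\delta_{\rm S}}{\delta_{\rm C}}<\frac9{16}.$$
Neither constant can be improved.

Thus the SAR form avoids just under half of the loss due to the edge, whatever the dependence. We next show that fitting the coefficients does not recover the difference. Let $\mathrm{BIC}_0=-2l\{\beta^0,T(k)\}$.

**Theorem 3.** Suppose that conditions (A.1)–(A.3) hold.

(a) If $m\tau_{\rm C}$ is bounded, then $\mathrm{BIC}_{\rm C}=\mathrm{BIC}_0+\tfrac12n\tau_{\rm C}+o_p(s)$.

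(b) If $m\tau_{\rm S}$ is bounded, then $\mathrm{BIC}_{\rm S}=\mathrm{BIC}_0+2n\tau_{\rm S}-\Delta_n+o_p(s)$.

(c) For either family, $m\tau_\bullet\to\infty$ implies that $(\mathrm{BIC}_\bullet-\mathrm{BIC}_0)/s\to\infty$ in probability.

(d) We have $0\le\Delta_n\le Cs$. If $|b_h|\ge c$ for some $h\neq0$, then $\Delta_n\ge cs$.

Parts (a)–(c) remain true if $\log n$ in criterion (2) is replaced by any $\rho_n\in[0,m^{d-1-\eta}]$, with $\eta>0$ fixed.

The number of parameters does not appear in these expansions. The choice is a contest between the approximation errors and the edge term $\Delta_n$.

**Corollary 1.** Suppose that conditions (A.1)–(A.3) hold, that $b$ is fixed and non-constant, and that the classes are the pairs $\{h,-h\}$ with $0<|h|\le r$. There is a constant $C_0$, depending on $b$, such that, if $r\ge C_0\log m$, the SAR family is selected with probability tending to 1. On cubes,
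$$(\mathrm{BIC}_{\rm C}-\mathrm{BIC}_{\rm S})/s\to\delta_{\rm C}-\delta_{\rm S}>0\quad\text{in probability}.$$

This follows because both approximation errors decay exponentially in $r$. The conclusion holds even when a CAR candidate is correct for the whole field and no SAR candidate is. It also holds for AIC and for every penalty allowed in theorem 3.

## 5. Corrections to the criterion

One remedy is to give both families the same boundary, by replacing the SAR precision $T(u)^2$ with
$$T(u^2)=T(u)^2+H(u)'H(u). \tag{3}$$
The added matrix involves only sites near the edge. Another remedy is a larger penalty.

A *candidate* is a family together with a set $S$ of classes, all covariates being retained. It is *correct* if $k$ (for CAR) or $b$ (for SAR) lies in the span of 1 and $\{w_j:j\in S\}$.

**Theorem 4.** Suppose that conditions (A.1)–(A.3) hold, and fix $0<\eta<1$.

(a) If $\tau_{\rm C}=0$ and $\tau_{\rm S}\ge m^{-2+\eta}$, then BIC with correction (3) selects the CAR family with probability tending to 1.

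(b) Let $b$ be fixed, and let the classes be the first $q$ members of a fixed list, with $q$ non-decreasing in $n$. Suppose that a correct candidate exists for large $n$. Take $\rho_n=s\log n$, or use correction (3) and take $\rho_n=m^{d-2+\eta}$. Then, with probability tending to 1, every minimizer of $-2\sup l+\rho_n|S|$ is a correct candidate of smallest size.

## 6. Examples

### 6.1. A first-order conditional auto-regression

Let $k=1-2\theta\sum_i\cos\omega_i$, with $0<\theta<1/(2d)$, and define $\kappa>0$ by $2\theta(\cosh\kappa+d-1)=1$.

**Corollary 2.** Suppose that conditions (A.1) and (A.3) hold and that the classes are as in corollary 1. Fix $\eta>0$ and let $r^*=\log m/(2\kappa)$. With probability tending to 1, BIC selects the CAR family if $1\le r\le(1-\eta)r^*$, and the SAR family if $r\ge(1+\eta)r^*$.

For $d=2$ and $\theta=0.2$, the value simulated by Zhu *et al.* (2010), $r^*\approx0.52\log m$. No SAR candidate is correct for this field, so enlarging the list turns the right answer into the wrong one. Theorems 3 and 4 also show that $d-1$ is the critical exponent of $m$ for a consistent penalty with the uncorrected likelihood.

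### 6.2. Five distance orders in the plane

Now take $d=2$ and the fixed list of five distance orders used by Zhu *et al.* (2010). Let
$$k=(1-\theta w_1)^2+\zeta_n,\qquad 0<\theta<\tfrac14,\quad 0\ne\zeta_n\to0 .$$
Since $w_1^2=4+2w_2+w_3$, this is a third-order CAR field and $\tau_{\rm C}=0$. Also
$$b=1-\theta w_1+\frac{\zeta_n}{2(1-\theta w_1)}+O(\zeta_n^2).$$
Because $1/(1-\theta w_1)\notin\mathcal A$, the error $\tau_{\rm S}$ is of exact order $\zeta_n^2$.

By theorem 3, with probability tending to 1, BIC selects the incorrect SAR family if $n^{1/4}\zeta_n\to0$ and the CAR family if $n^{1/4}|\zeta_n|\to\infty$. With correction (3), it selects the CAR family as soon as $|\zeta_n|\ge n^{-1/2+\eta}$.

At $\zeta_n=0$ on squares, equation (9) below gives
$$\delta_{\rm C}-\delta_{\rm S}=4\int\left\{\frac{\varrho^2(1+\varrho^2)}{(1-\varrho^2)^3}+\log(1-\varrho^2)\right\},$$
where $\varrho=\varrho(\xi)\in(0,1)$ solves $\varrho+1/\varrho=1/\theta-2\cos\xi$. This is about 0.1 at $\theta=0.2$ and about 1.4 at $\theta=0.24$. The advantage per unit of side length is small under moderate dependence and grows rapidly as dependence strengthens.

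## 7. Discussion

On a cropped map, a smaller BIC for the SAR family need not mean that it describes the underlying field better. Our results do not establish that this happened in the beetle analysis. That window is small, and our statements about fitted models are asymptotic. Refitting with correction (3), or with the exact likelihood of Guinness and Ipsen (2015), would be informative.

We have assumed Gaussian errors, symmetric weights and a bounded covariance. Intrinsic auto-regressions, and weights that are row standardized after cropping, are not covered.

## Appendix A: Proof of theorem 1

Assume that $H\ne0$, since otherwise both parts are trivial. Let $F=HT^{-1}$. By equation (1),
$$2l(\beta^0,K_{\rm S})-2l(\beta^0,K_{\rm C})=\|H\varepsilon\|^2-\log|I+F'F|. \tag{4}$$
The expectation of this difference is $\Delta_n$. Since $\Gamma=G^2+R'R$,
$$\Delta_n=\|HG\|_F^2+\|HR'\|_F^2-\log|I+F'F|. \tag{5}$$
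Block inversion gives $GT+R'H=I$ and $G^{-1}=T-J$, where $J=H'B_{22}^{-1}H$. Hence $GT-I=-R'H=GJ$ has real non-negative eigenvalues.

Let $\mathcal H$ be the range of $H$, of dimension $\nu\le n$. Regard $F$ as a map into $\mathcal H$, and let $A$ be the restriction of $I-HR'$ to $\mathcal H$. Then
$$AH=HGT,\qquad AF=HG,\qquad \|A-I\|_F\le\|HR'\|_F .$$
Since $GT-I$ vanishes on the kernel of $H$, the first identity shows that $A-I$ and $GT-I$ have the same non-zero eigenvalues, with multiplicities. The eigenvalues $\alpha_i$ of $A$ are therefore real and at least 1.

Choose an orthonormal basis of $\mathcal H$ in which $A$ is upper triangular. Write $A=\operatorname{diag}(\alpha_i)U$, where $U$ is upper triangular with unit diagonal. Because $\alpha_i\ge1$,
$$\|AF\|_F^2\ge\|UF\|_F^2,\qquad \|A-I\|_F^2\ge\sum(\alpha_i-1)^2+\|U\|_F^2-\nu .$$
The positive definite matrix $V=U(I+FF')U'$ has trace $\|U\|_F^2+\|UF\|_F^2$ and determinant $|I+F'F|$. Thus equation (5) gives
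$$\Delta_n\ge\sum(\alpha_i-1)^2+\operatorname{tr}V-\nu-\log|V|\ge\sum(\alpha_i-1)^2=\operatorname{tr}\{(GT-I)^2\}.$$
The last quantity equals $\|G^{1/2}JG^{1/2}\|_F^2$. As $G\succeq I/\lambda_2$ and $J\succeq H'H/\lambda_2$, it is at least $\lambda_2^{-4}\|H'H\|_F^2$. Finally, $H=0$ exactly when $B$, and equivalently $B^{-2}$, is block diagonal. This proves part (a).

For independent standard normal $Z_i$ and $v_i\ge0$, lemma 1 of Laurent and Massart (2000) gives
$$P\Big\{\sum v_i(Z_i^2-1)\le-t\Big\}\le\exp\Big\{-t^2\Big/\Big(4\sum v_i^2\Big)\Big\}.$$
Apply this to equation (4), with $t=\Delta_n$ and the eigenvalues $v_i$ of $H\Gamma H'$. Since $\sum v_i^2\le\lambda_1^{-4}\|H'H\|_F^2\le(\lambda_2/\lambda_1)^4\Delta_n$, part (b) follows. ∎

## Appendix B: Proof of theorem 2

Let $N(h)$ count the sites $x\in D_n$ with $x+h\notin D_n$. For any window,
$$\begin{gathered}
T(fg)=T(f)T(g)+H(f)'H(g),\\
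\|H(f)\|_F^2=\sum f_h^2N(h)=n\|f\|^2-\|T(f)\|_F^2,
\end{gathered}\tag{6}$$
and
$$\begin{gathered}
\|H(fg)\|_F\le\|f\|_\infty\|H(g)\|_F+\|g\|_\infty\|H(f)\|_F,\\
\|H(1/f)\|_F\le\|1/f\|_\infty^2\|H(f)\|_F .
\end{gathered}\tag{7}$$
The first identity is the usual Toeplitz–Hankel product formula (Widom, 1976). Inequalities (7) follow from the product rule for commutators, since $2^{1/2}\|H(f)\|_F$ is the Frobenius norm of the commutator of $f$ with the projection onto $D_n$.

Define $\langle f,g\rangle=\sum_h|h|_1f_hg_h$. On cubes, for a fixed, smooth and positive $f$,
$$s^{-1}\Big\{\log|T(f)|-n\int\log f\Big\}\to\tfrac12\langle\log f,\log f\rangle. \tag{8}$$
For $d=1$ this is the strong Szegő theorem (Böttcher and Silbermann (1999), chapter 5), which holds without evenness with limit $\sum_{j\ge1}j|(\log f)_j|^2$. Multi-dimensional versions are known (Linnik, 1975). For completeness we reduce to $d=1$ by the walk expansion of Kac (1954).

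Rescale so that $f=1-a$ with $\|a\|_\infty<1$. The left-hand side of expression (8) is $\sum_{j\ge2}E_j/j$, where $E_j=s^{-1}\operatorname{tr}\{T(a^j)-T(a)^j\}$. We have
$$T(a^j)-T(a)^j=\sum_{i=1}^{j-1}T(a)^{i-1}H(a)'H(a^{j-i}),$$
so inequalities (7) and $N(h)\le s|h|_1$ give $|E_j|\le Cj^2\|a\|_\infty^{j-2}$.

Next, $sE_j$ is a sum over closed walks of $j$ steps from the origin. Each walk contributes the product of the coefficients of $a$ along its steps, multiplied by $n-\prod_i(m-L_i)_+$, where $L_i$ is the range of its $i$th coordinate. This multiplier, divided by $s$, is bounded by $\sum_iL_i$ and converges to it. The contribution of $L_i$ is the one-dimensional limit for $a$ as a function of $\omega_i$, averaged over the other frequencies. Dominated convergence and Parseval's identity give expression (8).

Since $N(h)/s\to|h|_1$, we have $\{\operatorname{tr}(K_{\rm C}\Gamma)-n\}/s\to-\langle k,1/k\rangle$. Therefore
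$$\mathcal D(K_{\rm C})/s\to-\langle k,1/k\rangle-4\langle\log b,\log b\rangle .$$
Also
$$\operatorname{tr}(H\Gamma H')=\sum_{h,g}b_hb_g(1/k)_{h-g}N(h,g),$$
where $N(h,g)$ counts the $x\notin D_n$ with $x+h,x+g\in D_n$. Counting the points in intersections of translated cubes gives $N(h,g)/s\to(|h|_1+|g|_1-|h-g|_1)/2$, and $N(h,g)\le s|h|_1$. Together with expression (8), this yields
$$\Delta_n/s\to\langle b,1/b\rangle-\tfrac12\langle k,1/k\rangle-\langle\log b,\log b\rangle. \tag{9}$$

The classical Douglas formula, which can be checked on exponentials, states that
$$\langle f,g\rangle=\sum_i\iint\frac{\{f(\omega)-f(\omega^{(i,\xi)})\}\{g(\omega)-g(\omega^{(i,\xi)})\}}{|\exp(\mathrm i\omega_i)-\exp(\mathrm i\xi)|^2}.$$
Put $t=\log b(\omega)-\log b(\omega^{(i,\xi)})$. The numerators for the three inner products in expression (9) are $2-2\cosh t$, $2-2\cosh2t$ and $t^2$. This gives the limits $\delta_{\rm C}$ and $\delta_{\rm S}$. The bounds on their ratio follow from
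$$\psi_{\rm C}(t)=\sum_{j\ge2}\frac{2\cdot4^j\,t^{2j}}{(2j)!},\qquad \psi_{\rm S}(t)=\sum_{j\ge2}\Big(\frac12+4^{-j}\Big)\frac{2\cdot4^j\,t^{2j}}{(2j)!}.$$

For sharpness take $b=\exp(\lambda\cos\omega_1)$. As $\lambda\to0$, the terms with $j=2$ dominate and the ratio tends to $9/16$. As $\lambda\to\infty$, any bounded range of $t$ contributes $O(\lambda^2)$, whereas $\delta_{\rm C}\ge c\lambda^4$. Since $\psi_{\rm S}(t)/\psi_{\rm C}(t)\to1/2$ as $|t|\to\infty$, the ratio tends to $1/2$. ∎

## Appendix C: Proof of theorem 3

Condition (A.1) gives $cs\le N(h)\le Cs|h|_1$ for $h\ne0$. The upper bound holds by subadditivity of $N$. For the lower bound, a progression $x+\mathbb Zh$ that meets $D_n$ has $O(m)$ points there, and its last such point is counted by $N(h)$. Hence $\Delta_n\le\operatorname{tr}(H\Gamma H')\le Cs$. The diagonal entries of $H'H$ give $\|H'H\|_F^2\ge b_h^4N(h)$, so theorem 1 proves part (d).

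Below, $\mu\ge1$ denotes a non-random factor of size $m^{o(1)}$ that may change from line to line. Let $\mathcal P_r$ be the real even trigonometric polynomials with lags $|h|\le r$.

*Step 1: reduction.* As $r$ is only an upper bound on the lags, we may assume that $r\ge\log^2m$. Truncating $b$ at radius $r$ then changes it uniformly by less than any power of $1/n$. The law of $\varepsilon$ changes by $o(1)$ in total variation. The quantities $n\tau_{\rm C}$, $n\tau_{\rm S}$, $\Delta_n$ and $\mathrm{BIC}_0$ change by $o_p(1)$. We may thus assume that $b\in\mathcal P_r$.

By expressions (6) and (7), the Frobenius norms of $H(b)$, $H(k)$ and $H(1/k)$ are at most $Cs^{1/2}$. For $g\in\mathcal P_{2r}$,
$$\|g\|_\infty\le\mu\|g\|,\qquad \|H(g)\|_F+\|H(g/k)\|_F\le\mu s^{1/2}\|g\|. \tag{10}$$
Put $\Lambda(K)=\sup_\beta2l(\beta,K)+\mathrm{BIC}_0$ and $\Lambda_0(K)=2l(\beta^0,K)+\mathrm{BIC}_0$. The total penalty is $o(s)$, so it suffices to find $\sup\Lambda$ in each family.

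*Step 2: stochastic bounds.* Let $\Pi$ be the orthogonal projection onto the span of the columns of all matrices $T(f)T(g)X$ with $f,g\in\mathcal P_{2r}$. Its rank is at most $\mu$. With probability tending to 1, simultaneously for all $g\in\mathcal P_{2r}$,
$$\begin{gathered}
|\varepsilon'T(g)\varepsilon-\operatorname{tr}\{T(g)\Gamma\}|\le\mu n^{1/2}\|g\|,\qquad \|H(g)\varepsilon\|^2\le\mu s\|g\|^2,\\
\|\Pi\varepsilon\|^2\le\mu,\qquad \big|\|H(b)\varepsilon\|^2-E\|H(b)\varepsilon\|^2\big|\le\mu s^{1/2}.
\end{gathered}\tag{11}$$
Indeed, $\mathcal P_{2r}$ has an orthonormal basis of at most $\mu$ cosines. For each basis function $g$, we have $\operatorname{var}\{\varepsilon'T(g)\varepsilon\}\le Cn$ and $E\|H(g)\varepsilon\|^2\le Crs$. Also $E\|\Pi\varepsilon\|^2\le\mu$ and $\operatorname{var}\|H(b)\varepsilon\|^2\le Cs$. The Markov and Cauchy–Schwarz inequalities give bounds (11). We work on this event.

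For a CAR fit, $K=T(a)$. For an SAR fit, $K=T(u)^2$, and we put $a=u^2$. In both cases $a\in\mathcal P_{2r}$ and $T(a)$ is positive definite. Let $g=a-k$ and $x=\|g\|$.

For $v$ in the column space of $X$, the vector $Kv$ lies in the range of $\Pi$. Hence
$$2v'K\varepsilon-v'Kv\le2\|\Pi\varepsilon\|(\|K\|_{\rm op}\,v'Kv)^{1/2}-v'Kv\le\|K\|_{\rm op}\|\Pi\varepsilon\|^2 .$$
Since $\|K\|_{\rm op}\le\|a\|_\infty$,
$$0\le\Lambda(K)-\Lambda_0(K)\le\mu(1+x). \tag{12}$$

*Step 3: the likelihood of $T(a)$.* Let $K_0=T(k)$, $M=K_0^{-1/2}T(g)K_0^{-1/2}$ and $\phi(t)=t-\log(1+t)$. Then
$$\Lambda_0\{T(a)\}=-\operatorname{tr}\phi(M)-\big[\varepsilon'T(g)\varepsilon-\operatorname{tr}\{K_0^{-1}T(g)\}\big].$$
By equation (6),
$$K_0^{-1}T(f)=T(f/k)+K_0^{-1}H(k)'H(f/k).$$
Taking $f=1$ gives $\|K_0^{-1}-\Gamma\|_1\le Cs$. As $n^{1/2}\le s$, the term in square brackets is at most $\mu sx$ in absolute value. Taking $f=g$ and using expressions (6) and (10) gives, uniformly in $g$,
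$$\|M\|_F^2=n\|g/k\|^2+O\{\mu(ns)^{1/2}x^2\}=n\|g/k\|^2\{1+o(1)\}.$$
Moreover $\|M\|_{\rm op}\le\mu x$, and $\phi(t)\ge t^2/\{2(1+|t|)\}$ for $t>-1$. Thus
$$\Lambda_0\{T(a)\}\le-\frac{cnx^2}{1+\mu x}+\mu sx. \tag{13}$$
Call a fit *near* if $x\le m^{-1/3}$ and *far* otherwise. For near fits $\|M\|_{\rm op}\to0$, so, uniformly,
$$\Lambda_0\{T(a)\}=-\tfrac12n\|a/k-1\|^2\{1+o(1)\}+o(s). \tag{14}$$

*Step 4: far fits.* Let $F(u)=H(u)T(u)^{-1}$. As in equation (4),
$$\Lambda_0\{T(u)^2\}-\Lambda_0\{T(u^2)\}=\|H(u)\varepsilon\|^2-\log|I+F(u)'F(u)|. \tag{15}$$
Since $\|u\|^2=\int a\le C+x$, this is at most $\mu s(1+x)$. For a far fit, $x/(1+x)\ge m^{-1/3}/2$. Inequalities (12) and (13) therefore give, in either family and for large $m$,
$$\Lambda(K)\le-s(1+x)(cm^{1/3}/\mu-\mu)\le-sm^{1/4}. \tag{16}$$

*Step 5: near SAR fits.* Here $\|u^2-k\|_\infty\to0$, so $u$ has no zero. Since $u_0>0$, it is positive. Then $v=u-b=g/(u+b)$ lies in $\mathcal P_r$, with $\|v\|\le Cm^{-1/3}$ and $\|v\|_\infty\to0$. It follows that
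$$\|a/k-1\|^2=4\|u/b-1\|^2\{1+o(1)\}. \tag{17}$$
By bounds (11), $\|H(u)\varepsilon\|^2=E\|H(b)\varepsilon\|^2+o(s)$. Further,
$$\|F(u)-F(b)\|_F\le C\|H(v)\|_F+C\|H(b)\|_F\|v\|_\infty=o(s^{1/2}),$$
and $\|F(b)\|_F\le Cs^{1/2}$. The map $Z\mapsto\log|I+Z|$ is 1-Lipschitz in trace norm on non-negative definite matrices. Thus expression (15) equals $\Delta_n+o(s)$. Combining this with expressions (12), (14) and (17) gives, uniformly over near fits,
$$\Lambda\{T(u)^2\}=\Delta_n-2n\|u/b-1\|^2\{1+o(1)\}+o(s). \tag{18}$$

*Step 6: conclusion.* If $m\tau_\bullet$ is bounded, the function attaining $\tau_\bullet$ is within $Cm^{-1/2}$ of $k$ or $b$ in norm. By inequality (10) it is positive, so it defines a valid near fit. Parts (a) and (b) now follow from expressions (12), (14), (16) and (18). If $m\tau_\bullet\to\infty$, the same expressions and $\Delta_n\le Cs$ give $\sup\Lambda/s\to-\infty$, which is part (c). ∎

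## Appendix D: Proofs of theorem 4 and corollary 2

*Proof of theorem 4.* We continue with the notation of Appendix C. A corrected SAR fit has precision $T(a)$ with $a=u^2$. Inequality (16) holds for far fits. For near CAR fits and near corrected SAR fits, inequalities (12) and (13) give
$$\Lambda\le-cnx^2+\mu sx+\mu\le\mu m^{d-2}. \tag{19}$$

In part (a), equation (17) shows that every near SAR fit has $x\ge cm^{-1+\eta/2}$. The first inequality in expression (19) then gives $\Lambda\le-cm^{d-2+\eta}$. The true CAR coefficients give $\Lambda\ge-o_p(1)$, and the total penalty is at most $\mu$. This proves part (a).

In part (b), the smallest size $j_0$ of a correct candidate is eventually constant. All fits have $\Lambda\le Cs$ without the correction and $\Lambda\le\mu m^{d-2}$ with it. In either case $\Lambda\le o(\rho_n)$. A correct candidate attains $\Lambda\ge-o_p(\rho_n)$ at the true coefficients. Hence candidates with $|S|>j_0$ lose.

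Consider an incorrect candidate with $|S|\le j_0$, and expand its target, $k$ or $b$, in the orthogonal system $1,w_1,w_2,\dots$. Either the target has a non-zero component orthogonal to this system, or $S$ omits a class with a non-zero coefficient. In the latter case it omits one among the first $j_0+1$ such classes. The distance from the target to the candidate's span is therefore at least $c$. All its fits are far, and it loses by inequality (16), because $\rho_n=o(sm^{1/4})$. ∎

*Proof of corollary 2.* Here $\tau_{\rm C}=0$, and $\tau_{\rm S}$ is of the same order as $\sum_{|h|>r}b_h^2$, which is non-increasing in $r$. By theorem 3, it suffices to show that this sum is $\exp\{-2\kappa r+O(\log r)\}$ as $r\to\infty$.

Write $(1-z)^{1/2}=1-\sum_{j\ge1}\pi_jz^j$. The $\pi_j$ are positive and decreasing, they sum to 1, and $\pi_j\ge cj^{-3/2}$. For a vector $t$ of length $\kappa$, we have $\sum_i(\cosh t_i-1)\le\cosh\kappa-1$. Hence
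$$\sum_{h\ne0}|b_h|\exp(t'h)\le\sum_j\pi_j\Big(2\theta\sum_i\cosh t_i\Big)^j\le1 .$$
Thus $|b_h|\le\exp(-\kappa|h|)$ for $h\neq0$, which gives the upper bound.

For the lower bound, let $\varrho=\exp(-\kappa)$. Then $b(\xi,0,\dots,0)=(\theta/\varrho)^{1/2}|1-\varrho\exp(\mathrm i\xi)|$. Taking the $j$th Fourier coefficient, for $j\ge1$, gives
$$\Big|\sum_{h:h_1=j}b_h\Big|=\Big(\frac\theta\varrho\Big)^{1/2}\varrho^j\Big(\pi_j-\sum_{i\ge1}\pi_{j+i}\pi_i\varrho^{2i}\Big)\ge cj^{-3/2}\varrho^j,$$
since the last bracket is at least $\pi_j(1-\varrho^2)^{1/2}$. Lags with $|h|>2j$ contribute $O(j^d\varrho^{2j})$. Applying the Cauchy–Schwarz inequality to the remaining $O(j^{d-1})$ lags gives $\sum_{h_1=j}b_h^2\ge cj^{-d-2}\varrho^{2j}$ for large $j$. Take $j=\lfloor r\rfloor+1$. ∎
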